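# Structured Codes for Distributed Matrix Multiplication: Short Proofs and a Corrected Sum Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders separately observe i.i.d. copies of correlated matrices $A,B\in\mathbb F_q^{m\times l}$, and a receiver wants the products $A^\top B$. Malak stated two achievability theorems and two converses for this problem. We give short, self-contained proofs, correcting the statements where necessary. Classical linear hashing yields the theorem for symmetric products ($q$ odd, $m$ even) at full strength. The theorem for general products ($m$ even) asserts a sum rate $s+2\max\{u,w\}$, where $s,u,w$ are three entropies. It is false as stated: over every finite field there is a source for which this formula gives $2$ and the optimum is $3$. We prove that $s+2u+2w$ is always achievable, and that no continuous homogeneous function of $s,u,w$ that is achievable with vanishing error for all sources and dimensions is ever smaller. We recover the original formula under a conditional independence hypothesis. For independent uniform sources, a collision count gives the strong converse $R_1,R_2\ge ml$ for every $q$. This contains Malak's large-field converse and shows that it is not tight when $m>l$. We prove the other converse under the support hypothesis on which it depends.

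**Index Terms:** Distributed function computation, Körner–Marton coding, linear hashing, matrix multiplication, strong converse.

## I. Introduction

Large matrix products are often formed from factors stored at different nodes, and moving the factors can cost more than multiplying them. When the factors are correlated, one may hope to convey the product with less communication than the factors themselves require.

Malak [1], [2] studied this question over finite fields. In her codes, each encoder appends a quadratic function to its matrix, and both then apply the same linear map. The main results of [1] are two achievability theorems (Theorems 2 and 3) and two converses (Theorems 4 and 5), joined by an optimality claim (Corollary 5). Their proofs pass through five coding lemmas, the Ahlswede–Han region, the Ahlswede–Gács–Körner strong converse, and results of Jia–Jafar and Han–Kobayashi.

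We treat all five statements without assuming any coding theorem. The only tools are the law of large numbers, the union bound, the Cauchy–Schwarz inequality, and basic entropy inequalities, including Fano's. **Two of the statements, Theorem 3 and Corollary 5 of [1], cannot be proved at full strength, because they are false.** We give counterexamples and prove sharp replacements.

### A. Main Contributions

- **Symmetric products.** For $q$ odd and $m$ even, we prove [1, Theorem 2] in full from one hashing lemma and one identity (Theorem 1).

- **General products.** For $m$ even, the same lemma proves [1, Theorem 3] with its maximum replaced by a sum. It also proves the original formula for a class of sources containing both models to which [1] applies it (Theorem 2). The original formula fails in general (Proposition 1). Under vanishing error, the corrected one is the best continuous homogeneous formula in the same three entropies (Proposition 2).

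- **Converses.** For independent uniform sources, we find the exact rate region for every field and every error level below one (Theorem 3). This strengthens [1, Theorem 4] and shows that [1, Corollary 5] holds exactly when $m\le l$. We prove [1, Theorem 5] under the Han–Kobayashi support hypothesis, which its original proof uses but its statement omits (Theorem 4).

### B. Related Work

*a) Unstructured coding.* Slepian and Wolf [3] showed that the sum rate $H(A,B)$ suffices to convey both sources. Han and Kobayashi [4] determined, for positive distributions, which functions require the same rates as the sources. Our proof of Theorem 4 is their argument, in the form given by Kuzuoka and Watanabe [5], finished with Fano's inequality. We include it for completeness.

General strong converses are usually obtained by the blowing-up method [6], on which [1] relies, or by change of measure [7]. For uniform matrices we use instead a collision count of the kind behind the leftover hash lemma [8].

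*b) Structured coding.* Compression by a random linear map goes back to Elias [9]. Körner and Marton [10] used a common linear map to compute a sum. Ahlswede and Han [11] combined this with random binning, and Csiszár [12] analyzed linear codes for source networks. Our Lemma 1 belongs to this classical line, and a scalar form of its proof appears in [1, Lemma 4].

The saving comes from hashing the entire block of matrices as one vector, with side information at the decoder. This removes the passage in [1] from binary to $q$-ary to vector sources, and also the appeal to [11]. The conference version [2] shortens that passage by invoking a vector form of Elias's lemma without proof.

*c) Matrix multiplication.* The quadratic maps and the identities (2) and (4) below are taken from [1], [2]. Identity (2) is a matrix form of Winograd's inner product identity [13]. Entropies of random matrix products, computed by Jia and Jafar [14], enter the converse of [1] but are not needed for ours. Our proof of Proposition 2 adapts the cut-set argument of Maddah-Ali and Niesen for coded caching [15].

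### C. Organization

Section II fixes the model. Section III gives the codes and the counterexample, Section IV gives the lower bounds, and Section V concludes.

**Notation.** Logarithms and entropies are to base $q$, and matrix arithmetic is over $\mathbb F_q$. We write $[X;Y]$ for vertical concatenation and $X^n$ for a block of $n$ i.i.d. copies of $X$. Results of [1] are numbered as in its revision of May 12, 2026.

## II. System Model and Problem Statement

The pairs $(A(i),B(i))$, $1\le i\le n$, are i.i.d. copies of a pair $(A,B)$ of random matrices in $\mathbb F_q^{m\times l}$. Put $D=A^\top B$. A code consists of encoders $f_1,f_2$, taking at most $M_1,M_2$ values, and a decoder $\phi$. Its error probability is
$$P_e=\mathbb P\big(\phi(f_1(A^n),f_2(B^n))\ne D^n\big).$$

**Definition 1 (Achievable rates).** Let $\epsilon\in[0,1)$. A pair $(R_1,R_2)$, or its sum $R_1+R_2$, is *$\epsilon$-achievable* if some sequence of codes satisfies $\limsup P_e\le\epsilon$ and $\limsup\frac1n\log M_j\le R_j$ for $j=1,2$. *Achievable* means $0$-achievable.

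An achievable rate is $\epsilon$-achievable for every $\epsilon$. By a diagonal argument, a limit of achievable rates is achievable.

Whenever $m$ is even, we split the sources into halves $A=[A_1;A_2]$ and $B=[B_1;B_2]$, as in [1]. Then
$$D=A_1^\top B_1+A_2^\top B_2 . \tag{1}$$

## III. Achievability

All our codes come from one lemma.

**Lemma 1 (Linear hashing).** *Let $Z\in\mathbb F_q^d$ and $Y$ be finite random variables, let $R>H(Z\mid Y)$, and put $\kappa=\lceil nR\rceil$. Regard $Z^n$ as one vector in $\mathbb F_q^{dn}$, and let $C$ be an independent uniform matrix in $\mathbb F_q^{\kappa\times dn}$. Then $Z^n$ can be recovered from $(C,CZ^n,Y^n)$ with error probability tending to $0$.*

*Proof.* Fix $r$ with $H(Z\mid Y)<r<R$, and form the list
$$L=\{z^n:\ P_{Z^n|Y^n}(z^n\mid Y^n)\ge q^{-nr}\}.$$
It has at most $q^{nr}$ members. By the law of large numbers, $-\frac1n\log P_{Z^n|Y^n}(Z^n\mid Y^n)\to H(Z\mid Y)$ in probability, so $\mathbb P(Z^n\notin L)\to0$.

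The decoder outputs any $z^n\in L$ with $Cz^n=CZ^n$, if there is one. For $z^n\ne Z^n$, the vector $C(z^n-Z^n)$ is uniform and vanishes with probability $q^{-\kappa}$. The error probability is therefore at most $\mathbb P(Z^n\notin L)+q^{nr-\kappa}\to0$. ∎

Some fixed $C$ does at least as well as the average. If $Z=g_1(A)+g_2(B)$, the encoders can send $C\,g_1(A)^n$ and $C\,g_2(B)^n$, whose sum is $CZ^n$. This gives the following rule.

> $(\ast)$ A receiver that knows $Y^n$ can obtain $Z^n$ at rate $H(Z\mid Y)$ from each encoder. If $Z$ is a function of one source alone, only that encoder transmits.

The rule may be applied several times in succession, since the error probabilities add.

### A. The Symmetric Case

Let $m$ be even, and define
$$U=A_2+B_1,\qquad V=A_1+B_2,\qquad W_0=A_2^\top A_1+B_1^\top B_2,\qquad W_S=W_0+W_0^\top .$$
Let $Z=(Z_1,\dots,Z_{(m+l)l})$ list the entries of $U,V,W_S$ in any fixed order.

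**Theorem 1 (Symmetric products; [1, Theorem 2]).** *Let $q$ be odd and $m$ even, and let $(A,B)$ have any distribution under which $D=D^\top$.*

*(a) The sum rate $2H(Z)$ is achievable.*

*(b) For all $\epsilon,\delta>0$ and all large $n$, there are integers $\kappa_j<n(H(Z_j)+\epsilon)$, maps $\psi_j:\mathbb F_q^{\kappa_j}\to\mathbb F_q^n$, and a matrix $C\in\mathbb F_q^{\kappa\times n}$ with*
$$\kappa=\max\Big\{\sum_{j\le ml}\kappa_j,\ \sum_{j>ml}\kappa_j\Big\},$$
*such that, with probability greater than $1-\delta$, every $\psi_j$ recovers $Z_j^n$ from the first $\kappa_j$ entries of $CZ_j^n$.*

*Proof.* (a) **Encoding:** Each of $U,V,W_S$ is a function of $A$ plus a function of $B$. By $(\ast)$, the receiver obtains $Z^n$ at sum rate $2H(Z)$.

**Decoding:** Expanding $U^\top V$ gives
$$U^\top V-W_0=B_1^\top A_1+A_2^\top B_2 . \tag{2}$$
Adding (2) to its transpose and using (1), we get
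$$U^\top V+V^\top U-W_S=D+D^\top=2D .$$
Since $q$ is odd, $Z$ determines $D$.

(b) Take $\kappa_j=\lceil n(H(Z_j)+\epsilon/2)\rceil$ and draw $C$ uniformly. Since $\kappa\ge\kappa_j$, the first $\kappa_j$ rows of $C$ form a uniform matrix. Apply Lemma 1 to each $Z_j$, sum the $(m+l)l$ error probabilities, and fix a $C$ that does at least as well as the average. ∎

This also proves Proposition 1 and Corollary 1 of [1], which assert the sum rate $2H(U,V,W_0)$. Indeed, $(\ast)$ delivers $(U,V,W_0)$ at that rate, and this triple determines $Z$. When $l=1$, the right side of (2) is already $D$, so $q$ may then be even.

### B. The General Case

Keep $m$ even and $U=A_2+B_1$. Define
$$S=(A_1,B_2),\qquad W=A_1^\top A_2+B_1^\top B_2,$$
$$s=H(S),\qquad u=H(U\mid S),\qquad w=H(W\mid S,U).$$
Theorem 3 of [1] asserts that, for every source and every $\epsilon\in(0,1)$, one can achieve the sum rate
$$s+2\max\{u,w\}. \tag{3}$$
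We first prove what is true, and then show that (3) can fail.

**Theorem 2 (General products).** *Let $q$ be any prime power and let $m$ be even.*

*(a) For every source, the sum rate $s+2u+2w$ is achievable.*

*(b) The sum rate (3) is achievable if $A_2$ and $B_1$ are conditionally independent given $S$. It is also achievable if $(S,U,W)$ determines $(A,B)$, or if $\min\{u,w\}=0$.*

*Proof.* (a) **Encoding:** Use $(\ast)$ to send $A_1$, then $B_2$ given $A_1$, and then $(U,W)$ given $S$. The sum rate is
$$H(A_1)+H(B_2\mid A_1)+2H(U,W\mid S)=s+2u+2w .$$

**Decoding:** By (1),
$$D=A_1^\top U+U^\top B_2-W . \tag{4}$$

(b) If $\min\{u,w\}=0$, apply (a). In the other two cases, use $(\ast)$ to send $A$ and then $B$ given $A$. The sum rate is $H(A,B)=s+u+t$, where $t=H(A_2\mid S,U)$. It thus suffices to show that $t\le\max\{u,w\}$. Under conditional independence,
$$t\le H(A_2\mid S)=H(A_2\mid S,B_1)=H(U\mid S,B_1)\le u .$$
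If $(S,U,W)$ determines $(A,B)$, then $H(A,B)=s+u+w$, so $t=w$. ∎

The conditional independence in (b) holds when $A$ is independent of $B$, and also when $(A_1,B_1)$ is independent of $(A_2,B_2)$. These cases include the independent uniform sources and the entrywise doubly symmetric binary sources for which [1] evaluates (3).

**Proposition 1 (A counterexample to [1, Theorem 3]).** *Let $q$ be any prime power, let $m=4$ and $l=2$, and let $x,y,z$ be independent and uniform in $\mathbb F_q$. Put*
$$A_1=\operatorname{diag}(1,1),\quad A_2=\operatorname{diag}(x,-z),\quad B_1=\operatorname{diag}(y,z),\quad B_2=\operatorname{diag}(1,0).$$
*Then (3) equals $2$, but the least $\epsilon$-achievable sum rate is $3$ for every $\epsilon\in[0,1)$.*

*Proof.* Here $S$ is constant, and
$$U=\operatorname{diag}(x+y,0),\qquad W=\operatorname{diag}(x+y,-z),\qquad D=\operatorname{diag}(x+y,z).$$
Hence $(s,u,w)=(0,1,1)$, and (3) equals $2$. The encoders see $(x,z)$ and $(y,z)$, and the receiver wants $(x+y,z)$. Sending each of $x,y,z$ once achieves sum rate $3$.

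Now take any code. We may assume that the decoder outputs diagonal matrices. For a message pair $\mu=(\mu_1,\mu_2)$, let $(v_\mu,z_\mu)$ be its estimate of $(x^n+y^n,z^n)$. Set
$$X_\mu=\{x^n:f_1(x^n,z_\mu)=\mu_1\},\qquad Y_\mu=\{y^n:f_2(y^n,z_\mu)=\mu_2\}.$$
Every triple in the box $X_\mu\times Y_\mu\times\{z_\mu\}$ produces the messages $\mu$. The boxes are therefore disjoint, and $\sum_\mu|X_\mu||Y_\mu|\le q^{3n}$.

A correctly decoded triple with messages $\mu$ lies in this box and satisfies $x^n+y^n=v_\mu$. There are at most $\min\{|X_\mu|,|Y_\mu|\}$ such triples. By Cauchy–Schwarz,
$$1-P_e\le q^{-3n}\sum_\mu\sqrt{|X_\mu||Y_\mu|}\le\sqrt{M_1M_2\,q^{-3n}} .$$
Thus $P_e\to1$ at every sum rate below $3$. ∎

The maximum enters [1] through the use of one encoding matrix for both the linear and the quadratic terms. The two hashes must nevertheless both be transmitted, so their lengths add.

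For the same reason, $\kappa/n$ in Theorem 1(b) is not a transmission rate. The proof of [1, Theorem 2] also claims the rate $\max\{H(U,V),H(D\mid U,V)\}$ per encoder, which is not part of that theorem's statement. The source above refutes this claim too, because $D$ is symmetric and both entropies equal $1$.

## IV. Converses

We begin with independent uniform sources. For these, [1, Theorem 4] gives $R_1,R_2\ge l\min\{l,m\}$ in the limit $q\to\infty$. The next bound is at least as large and needs no limit.

**Theorem 3 (Strong converse for independent uniform sources).** *Let $A$ and $B$ be independent and uniform in $\mathbb F_q^{m\times l}$, for any $q,m,l$. For every $\epsilon\in[0,1)$, a pair $(R_1,R_2)$ is $\epsilon$-achievable if and only if $R_1,R_2\ge ml$.*

*Proof.* Sending the matrices uncoded gives sufficiency.

For necessity, let $K=f_1^{-1}(f_1(A^n))$ be the bin containing $A^n$, and draw a fresh sample $\tilde A^n$ uniformly from $K$. Given $(K,B^n)$, the decoder's output is fixed, while $A^n$ and $\tilde A^n$ are i.i.d. By Cauchy–Schwarz, the output is correct for both $(A^n,B^n)$ and $(\tilde A^n,B^n)$ with probability at least $(1-P_e)^2$. In that event,
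$$(A(i)-\tilde A(i))^\top B(i)=0\quad\text{for all } i. \tag{5}$$

Fix an integer $d\ge1$. The block $B^n$ is uniform and independent of $(A^n,\tilde A^n)$. At each position where $A(i)\ne\tilde A(i)$, the equation in (5) holds with probability at most $1/q$, independently across positions. So if the two blocks differ in more than $d$ positions, (5) has conditional probability at most $q^{-d}$.

At most $(nq^{ml})^d$ blocks differ from $A^n$ in at most $d$ positions, since each arises by $d$ times overwriting a position with a value. The probability that $\tilde A^n$ is one of them is at most $(nq^{ml})^d\,\mathbb E[1/|K|]$. Each nonempty bin contributes exactly $q^{-nml}$ to this expectation. Therefore
$$(1-P_e)^2\le q^{-d}+(nq^{ml})^d\,M_1\,q^{-nml}.$$
If $R_1<ml$, letting $n\to\infty$ and then $d\to\infty$ gives $P_e\to1$. The bound on $R_2$ follows by symmetry. ∎

**Corollary 1 (The optimality gap).** *Let $A,B$ be independent and uniform, with $m$ even. Then (3) equals $2ml$, which is the optimal sum rate for every $q$ and every $\epsilon\in[0,1)$. Moreover,*
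$$\lim_{q\to\infty}\frac{s+2\max\{u,w\}}{H(D\mid A)+H(D\mid B)}=\max\Big\{1,\frac ml\Big\}. \tag{6}$$

*Proof.* Here $s=ml$ and $u=ml/2$. Also $w\le H(A_2)=ml/2$, since $W$ is a function of $(S,U,A_2)$. So (3) equals $2ml$, which is optimal by Theorem 3.

Given $B$, the $l$ rows of $D$ are independent and uniform in the row space of $B$. Hence $H(D\mid B)=l\,\mathbb E[\operatorname{rank}B]$. As $q\to\infty$, the matrix $B$ has full rank with probability tending to $1$, so $H(D\mid B)\to l\min\{l,m\}$. The same holds for $H(D\mid A)$, and (6) follows. ∎

Corollary 5 of [1] asserts that the limit in (6) is $1$. It is thus true for $m\le l$ and false for $m>l$, where no code attains the claimed sum rate $2l^2$. The argument in [1] writes the last $m-l$ rows of $A$ as a matrix $G_1$ times the first $l$ rows, and treats $G_1$ as fixed. But $G_1$ is random and unknown to the receiver.

We next turn to correlated sources.

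**Theorem 4 (The Han–Kobayashi bound; [1, Theorem 5]).** *Suppose that the support of $(A,B)$ is a product set $\mathcal A\times\mathcal B$, and that $a\mapsto(a^\top b)_{b\in\mathcal B}$ is injective on $\mathcal A$. Then every achievable pair has $R_1\ge H(A\mid B)$. The same holds with the two sources interchanged.*

*In particular, $R_1\ge H(A\mid B)$ and $R_2\ge H(B\mid A)$ if the support consists of all pairs of matrices, or of all pairs of full-rank matrices.*

*Proof.* Let $p>0$ be the minimum of $P_{B|A}$ on $\mathcal A\times\mathcal B$, and let $T_i=\big(f_1(A^n),(B(j))_{j\ne i}\big)$. From $T_i$ one can compute, for each $b\in\mathcal B$, the $i$-th output $\hat D_i(b)$ that the code would produce if $B(i)$ were $b$.

Let $E_i$ be the event that $\hat D_i(b)\ne A(i)^\top b$ for some $b\in\mathcal B$. This event is determined by $(T_i,A(i))$. Given this pair, $B(i)$ has law $P_{B|A}(\cdot\mid A(i))$, so it takes each value in $\mathcal B$ with probability at least $p$. Hence $P_e\ge p\,\mathbb P(E_i)$.

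By injectivity, the list $(\hat D_i(b))_b$ identifies $A(i)$ outside $E_i$. If $P_e\to0$, Fano's inequality gives $H(A(i)\mid T_i)\to0$ uniformly in $i$. Thus
$$nH(A\mid B)\le\log M_1+H(A^n\mid f_1(A^n),B^n)\le\log M_1+\sum_iH(A(i)\mid T_i)=\log M_1+o(n).$$

For the last assertion, every nonzero vector of $\mathbb F_q^m$ is a column of some full-rank matrix, which gives injectivity. ∎

Some support hypothesis is necessary, even if both matrices always have full rank. For $m>l$, take $A=[I_l;X]$ with $X$ uniform, and $B=[I_l;0]$. Then $D$ is constant, although $H(A\mid B)>0$.

Finally, we show that the correction made in Theorem 2(a) cannot be made smaller.

**Proposition 2 (Sharpness of the corrected formula).** *Fix $q$. Let $F:[0,\infty)^3\to\mathbb R$ be continuous, with $F(\lambda v)=\lambda F(v)$ for all $\lambda>0$. Suppose that $F(s,u,w)$ is an achievable sum rate for every source over $\mathbb F_q$, for all $l$ and all even $m$. Then $F(s,u,w)\ge s+2u+2w$ everywhere.*

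*Proof.* **The source:** Fix positive integers $\alpha,\beta,\gamma,k$. Let $J,J'$ be uniform in $\mathbb Z_k$, and let $(e_j)_{j\in\mathbb Z_k}$ be the standard basis of $\mathbb F_q^k$. Take $A_1,A_2,B_1,B_2$ to be block diagonal, with the following one-column blocks.

| Copies | $A_1$ | $A_2$ | $B_1$ | $B_2$ | Block of $U$ | Entry of $D$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $x$ | $0$ | $1$ | $0$ | $1$ | $x$ |
| $\beta$ | $1$ | $x$ | $y$ | $1$ | $x+y$ | $x+y$ |
| $\gamma$ | $[e_J;0]$ | $[\xi;\eta]$ | $-[\xi;\eta]$ | $[0;e_{J'}]$ | $0$ | $\eta_{J'}-\xi_J$ |

Each copy has its own uniform $x,y\in\mathbb F_q$ or $\xi,\eta\in\mathbb F_q^k$, while $J$ and $J'$ are shared among the copies. All these variables are independent. The product $D$ is diagonal. By (4) we have $w=H(D\mid S,U)$, so the table gives
$$(s,u,w)=(\alpha+2\log k,\ \beta,\ \gamma).$$

**The bound:** Run a code $k$ times with the same $A^n$. In run $\tau\in\mathbb Z_k$, replace $J'$ by $J'+\tau$ at all $n$ positions, and draw fresh values of every $y$. Each run has the correct source distribution, so all runs succeed with probability at least $1-kP_e$.

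The entries of $D^n$ of the first type are common to all runs. Together with the entries of the other two types from all $k$ runs, they form $n(\alpha+k\beta+k\gamma)$ independent uniform symbols. The $k$ decoder outputs jointly take at most $M_1M_2^k$ values. Hence
$$1-kP_e\le M_1M_2^k\,q^{-n(\alpha+k\beta+k\gamma)},$$
and every achievable pair satisfies
$$R_1+kR_2\ge\alpha+k\beta+k\gamma .$$

Now keep $B^n$ fixed instead, shift $J$, and draw fresh values of every $x$. The $k$ runs then contain $nk(\alpha+\beta+\gamma)$ independent uniform symbols, and the same count gives
$$kR_1+R_2\ge k\alpha+k\beta+k\gamma .$$

Adding the two bounds and dividing by $k+1$, we obtain
$$F(\alpha+2\log k,\beta,\gamma)\ge\alpha+\frac{2k}{k+1}(\beta+\gamma).$$
Replace $(\alpha,\beta,\gamma)$ by $(k\alpha,k\beta,k\gamma)$, divide by $k$, and let $k\to\infty$. This gives $F(\alpha,\beta,\gamma)\ge\alpha+2\beta+2\gamma$ at all positive integer points. Homogeneity and continuity extend the inequality to $[0,\infty)^3$. ∎

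## V. Conclusions

For even $m$, one linear hashing lemma proves Malak's theorem on symmetric products over fields of odd order, and gives the sum rate $s+2u+2w$ for general products over any finite field. The smaller formula $s+2\max\{u,w\}$ holds for the sources in Theorem 2(b), but not for all sources. For independent uniform matrices, no code improves on sending both matrices, so any gain from structured coding must come from dependence or nonuniformity of the sources.

Proposition 2 concerns formulas valid for all sources at once. We do not determine the optimal sum rate for an arbitrary individual source.
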